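# On the Rényi Entanglement Required for Pauli Channel Learning at Every Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum memory can reduce the cost of learning a Pauli channel exponentially. Kim and Oh showed that this advantage survives a vanishing von Neumann entanglement entropy but not a shortage of ancilla qubits. They left open the cost of learning the eigenvalues of weight at most $w$ with $k$ ancilla qubits. In this work, we allow an ancilla of any size and instead bound the Rényi-$\alpha$ entanglement of each pure probe by an integer $k\ge1$. For adaptive schemes that measure after every channel use, we determine the sample complexity within a factor $O(\sqrt w)$, for every fixed $\alpha<1$ and all $n$, $k$ and $w$. The case $\alpha=0$ answers their question within this factor. For $\alpha\le1/2$ the formula does not depend on $\alpha$, and $k$ ancilla qubits attain it. For fixed $\alpha<1$ and constant accuracy, polynomially many samples suffice if and only if $w(n-k)=O(n\log n)$. This criterion also holds under arbitrary concatenation, provided the bound is obeyed at every channel use. For mixed probes restricted only in logarithmic negativity, we determine the exponent up to a constant factor when $w\le n/20$. Thus the advantage does require large entanglement, once it is measured by a Rényi entropy of order below one.

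## I. Introduction

Quantum memory allows some properties of physical systems to be learned from exponentially fewer experiments [1]. Pauli channel learning is a standard example, and it is closely tied to the characterization of noise in quantum devices [2]. With $n$ Bell pairs, all eigenvalues of an $n$-qubit Pauli channel can be estimated from $O(n)$ channel uses [3]. Without entanglement, $\Omega(2^n)$ uses are necessary [4].

Kim and Oh [5] asked which resource produces this separation. They constructed probes with inverse-polynomial von Neumann entanglement that still learn the channel efficiently. They also studied the eigenvalues of weight at most $w$ with $k$ ancilla qubits. Their bounds match, up to polynomial factors, at $k=0$ and at $w=n$, but in between the gap can be exponential. They conjectured an inequality for low-rank matrices that would improve the lower bound.

Two later works are close to ours. Kang, Jeon and Oh [6] proved a lower bound for $w=n$ in terms of conditional min-entropy, which for pure probes is determined by the Rényi-$1/2$ entanglement. In particular, they showed that bound entanglement does not help at $w=n$. Tao and Shen [7] proved a noisy Hausdorff–Young inequality and applied it to two-copy *state* learning with $n\ge100w^2$. That inequality implies the conjecture of Ref. [5], and it is the main outside tool used here.

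In this work, we place the ancilla count and the von Neumann entropy at the two ends of one scale, the Rényi order $\alpha$, and solve the problem at every order below one. The lower bound passes from the rank of the probe to its whole Schmidt spectrum, using the completeness of the measurement. The upper bound emulates a larger number of Bell pairs in one of two ways, and the better way changes at $\alpha=1/2$. We then show how much of this picture survives concatenation, and how it changes for general mixed probes.

## II. Results

### A. Pauli channel learning setup

Pauli strings $P_a$ are labeled by $a\in\mathbb Z_2^{2n}$, with weight $|a|$ and symplectic product $\langle a,b\rangle$. A Pauli channel applies $P_a$ with probability $p(a)$. Its eigenvalues are $\lambda(b)=\sum_ap(a)(-1)^{\langle a,b\rangle}$. Throughout, $1\le w\le n$ and $0\le k\le n$ are integers, $0<\varepsilon\le1/6$, and $0<\delta\le1/3$.

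*Definition 1:* In the $(\varepsilon,\delta,w)$-learning task, a scheme uses an unknown Pauli channel $N$ times. For each $b$ with $|b|\le w$, its estimate of $\lambda(b)$ must be within $\varepsilon$ with probability at least $1-\delta$. A scheme is *non-concatenated* if each round prepares a system–ancilla probe, applies the channel once, and measures everything. Probes and measurements may depend on earlier outcomes.

Requiring all estimates to be correct simultaneously preserves our lower bounds and multiplies our upper bounds by at most $O(n)$.

*Definition 2:* For $0\le\alpha<1$, let $S_\alpha(\rho)=(1-\alpha)^{-1}\log_2\operatorname{Tr}\rho^\alpha$, with $S_0=\log_2\operatorname{rank}\rho$. An $(\alpha,k)$-*probe* is a pure state whose system marginal has $S_\alpha\le k$, or a mixture of such states. The ancilla may have any size.

Every state with $k$ ancilla qubits is an $(\alpha,k)$-probe for all $\alpha$. For pure states, $S_{1/2}$ equals the logarithmic negativity.

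### B. Learning with restricted Rényi entanglement

Put $\gamma_\alpha=\min\{1,(1-\alpha)/\alpha\}$, and define $x_\alpha\in(0,1]$ by $(1+3x_\alpha)/(1+x_\alpha)=2^{\gamma_\alpha}$. Thus $\gamma_\alpha=x_\alpha=1$ for $\alpha\le1/2$. Let

$$
B_w(x)=\sum_{u=0}^w\binom nu(3x)^u,\qquad Z_k(x)=(1+3x)^k(1+x)^{n-k},
$$

$$
\Xi_\alpha(n,k,w)=\sup_{0<x\le x_\alpha}\frac{B_w(x)}{Z_k(x)}.\tag{1}
$$

*Theorem 1:* Every non-concatenated scheme that accomplishes the task with $(\alpha,k)$-probes has

$$
N=\Omega\big(\Xi_\alpha\,\varepsilon^{-2}\log\delta^{-1}\big).
$$

Conversely, a nonadaptive scheme with such probes achieves

$$
N=O\big(\sqrt w\;\Xi_\alpha\,\varepsilon^{-2}\log\delta^{-1}\big).
$$

For $\alpha\le1/2$, this scheme uses $k$ ancilla qubits and the constant is absolute. For $\alpha>1/2$, the upper bound assumes $k\ge1$, the scheme uses at most $n+1$ ancilla qubits, and the constant depends on $\alpha$.

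The answer can be made explicit. Define

$$
\mu_K(x)=K\frac{3x}{1+3x}+(n-K)\frac{x}{1+x}.
$$

The proof shows that $\Xi_\alpha$ may be replaced in both bounds by the following values.

| Range of $w$ | Value |
|---|---|
| $w\le\mu_k(x_\alpha)$ | $\binom nw(3x)^w/Z_k(x)$, where $\mu_k(x)=w$ |
| $\mu_k(x_\alpha)<w<\mu_n(x_\alpha)$ | $\binom nw(3x_\alpha)^w/Z_k(x_\alpha)$ |
| $w\ge\mu_n(x_\alpha)$ | $2^{\gamma_\alpha(n-k)}$, and the factor $\sqrt w$ is absent |

At $\alpha=0$, this gives the cost of learning with $k$ ancilla qubits, with transitions at $w=n/2+k/4$ and $w=3n/4$. The lower bound in this case already follows by inserting the inequality of Ref. [7] into the argument of Ref. [5]. For $k=w=n/2$, the cost is $(3-\sqrt3)^n\approx1.268^n$ up to polynomial factors, against the lower bound $1.225^n$ of Ref. [5].

In the first row, the optimal scheme is the Bell-pair covering of Ref. [5]. Equation (14) there overestimates its cost, because the derivation replaces a sum by a term that is not the largest. The second row requires a different covering.

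For $\alpha\le1/2$, enlarging the ancilla beyond $k$ qubits saves at most $O(\sqrt w)$. When $w=o(n)$, the first row eventually applies, so the same holds at every fixed $\alpha<1$. At $w=n$, by contrast,

$$
N=\Theta\big(2^{(n-k)\min\{1,(1-\alpha)/\alpha\}}\,\varepsilon^{-2}\log\delta^{-1}\big),
$$

and the exponent falls continuously to zero as $\alpha\to1$.

*Proof Sketch.* (See Supplemental Material (SM) Sec. S2.) Each measurement outcome defines a matrix $C_j$, and the information it carries is bounded by a Schatten norm of $C_j$. A single $C_j$ can be far more entangled than the probe. However, completeness gives $\sum_jC_jC_j^\dagger=2^n\rho$. Hölder's inequality then bounds the total information by a Rényi entropy of $\rho$, whose order depends on $x$.

For the upper bound, we emulate $K\ge k$ Bell pairs with success probability of order $2^{-\gamma_\alpha(K-k)}$. A random stabilizer block does this for $\alpha\le1/2$, and a superposition with a product state does it for $\alpha>1/2$. We then optimize $K$.

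### C. Learning with concatenated channel uses

Reference [5] asks whether concatenation can reduce the required entanglement. A *coherent* scheme has a memory of any size and applies arbitrary instruments to system and memory between channel uses. We call it $(\alpha,k)$-*limited* if the joint state entering each use is an $(\alpha,k)$-probe, conditioned on any earlier outcomes and Pauli errors. This holds automatically with $k$ ancilla qubits and unlimited classical memory.

The scheme has *depth* $L$ if its uses are grouped into rounds of length at most $L$ and only classical information passes between rounds. The length of a round is chosen when it starts.

*Theorem 2:* Every $(\alpha,k)$-limited coherent scheme that accomplishes the task has $N=\Omega(\Xi_\alpha^{1/4}/\varepsilon)$. If it has depth $L$, then also

$$
N=\Omega\!\left(\frac{\Xi_\alpha}{L\,e^{12\varepsilon L}}\;\varepsilon^{-2}\log\delta^{-1}\right).
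$$

Consequently, for fixed $\alpha<1$, $\varepsilon$ and $\delta$, polynomially many uses suffice if and only if

$$
w(n-k)=O(n\log n),\tag{2}
$$

whether or not concatenation is allowed.

Hence depth $o(n)$ does not change the exponential rate in Theorem 1. For $w=\Theta(n)$, efficient learning needs $k=n-O(\log n)$ at any depth. The probes of Ref. [5] are consistent with this. Their marginals have $2^n-1$ eigenvalues of size $2^{-n}/\mathrm{poly}(n)$, so $S_\alpha=n-O(\log n)$ for every fixed $\alpha<1$.

*Proof Sketch.* (See SM Sec. S3.) We replace the channel by the completely depolarizing one, one use at a time. Measuring each change in trace norm gives the first bound. For the second, we condition on the earlier errors within a round, which turns each step into a single-use experiment.

### D. Learning with restricted negativity

Definition 2 treats a mixed probe through a pure-state decomposition. A weaker restriction is to bound its logarithmic negativity $\log_2\|\sigma^\Gamma\|_1$, where $\Gamma$ is the partial transpose on the system [8]. This changes the answer.

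*Theorem 3:* Consider non-concatenated schemes whose probes are arbitrary states with logarithmic negativity at most $k$.

(a) Let $k<n$ and $w\le n/20$, and put

$$
T=\frac{w(n-k)}{n\log_2\frac{2n}{n-k}}.
$$

The optimal sample complexity is $\Omega(e^{T/20}\varepsilon^{-2}\log\delta^{-1})$ and $O(e^{112T}\varepsilon^{-2}\log\delta^{-1})$.

(b) If $k=0$, so that every probe has positive partial transpose, then $N=\Omega(\Xi_0(n,0,w)\,\varepsilon^{-2}\log\delta^{-1})$ for every $w$.

For pure probes of the same negativity, the exponent is of order $w(n-k)/n$. Part (a) therefore shows that mixed probes shrink the exponent by an unbounded factor as $k/n\to1$. Even so, the cost is exponential whenever $w$ and $n-k$ are proportional to $n$.

Part (b) extends the conclusion of Ref. [6] to every weight for probes with positive partial transpose. The weaker reduction criterion $\sigma\le\sigma_{\rm anc}\otimes I$, used in that work, is not enough at low weight. For even $n$, place Bell pairs on a random half of the system and leave the other half maximally mixed. This probe obeys the criterion. Yet for $w\le n/6$, the Bell pairs contain the support of a given $b$ with probability at least $(2/5)^w$. The resulting cost $O(2.5^w)$ is exponentially below the ancilla-free cost, which is $3^w$ up to polynomial factors.

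*Proof Sketch.* (See SM Sec. S4.) Negativity limits how concentrated the posterior distribution of the error can be. Two posterior samples then tend to differ on many qubits, which limits the information about low-weight eigenvalues. For the upper bound, we use slightly noisy Bell pairs conditioned on having many errors. The entropy of the error locations lowers the negativity much faster than the errors damp the signal.

## III. Discussion

We have shown that the ancilla count and the entanglement of the probe are parts of a single tradeoff. For pure probes and their mixtures, they are interchangeable up to order $1/2$. Nearly maximal entanglement remains necessary for efficient learning at linear weight for every order below one. The separation found in Ref. [5] arises at the endpoint $\alpha=1$.

Three gaps remain. The factor $\sqrt w$ in Theorem 1 is unresolved outside the third regime. Theorem 2 determines the exponential rate only for depth $o(n)$, and for larger depth it gives the rate within a factor of four. Theorem 3(a) does not identify the constant in the exponent.

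---

# Supplemental Material

## S1. Preliminary

### A. Notation and elementary facts

Write $d=2^n$. Schatten norms are unnormalized. For $0<x\le1$, set

$$
\gamma=\log_2\frac{1+3x}{1+x}\in(0,1],\qquad r=\frac4{2+\gamma}\in[4/3,2).
$$

Then $Z_k(x)=(1+x)^n2^{\gamma k}$, and $x\le x_\alpha$ implies $1/(1+\gamma)\ge\alpha$. Summing qubit by qubit gives

$$
\sum_ex^{|e|}(-1)^{\langle a,e\rangle}=(1+3x)^ny^{|a|},\qquad y=\frac{1-x}{1+3x}\ge0.\tag{S1}
$$

For $d\times d$ matrices, define

$$
f_{A,B}(e)=\operatorname{Tr}(A^\dagger P_eBP_e)=\frac1d\sum_a(-1)^{\langle a,e\rangle}\,\overline{\operatorname{Tr}(P_aA)}\operatorname{Tr}(P_aB).\tag{S2}
$$

We write $f_A=f_{A,A}$ and $\|f\|_x^2=\sum_ex^{|e|}|f(e)|^2$.

If a sum $W$ of independent Bernoulli variables has integer mean $w\ge1$, then $w$ is a mode and a median of $W$ [9, 10]. Since $\operatorname{Var}W\le w$, Chebyshev's inequality places mass at least $3/4$ on at most $5\sqrt w$ integers. Hence

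$$
\Pr(W=w)\ge\frac1{7\sqrt w}.\tag{S3}
$$

The ratio $B_w(x)/(1+3x)^n$ is the probability that a binomial variable of mean $\mu_n(x)$ is at most $w$. The median property and monotonicity in the mean give

$$
B_w(x)\ge\tfrac12(1+3x)^n\qquad\text{if }\mu_n(x)\le w.\tag{S4}
$$

### B. Noisy Hausdorff–Young inequality

The next lemma is Theorem 2 of Tao and Shen [7] in our normalization. We include a proof for completeness. Like theirs, it combines Cauchy–Schwarz, King's inequality and a two-point inequality.

*Lemma S1:* Every $d\times d$ matrix $C$ satisfies $\|f_C\|_x^2\le(1+x)^n\|C\|_r^4$.

*Proof.* Expand $\|f_{A,B}\|_x^2$ using Eqs. (S1) and (S2), and write $A_a=\operatorname{Tr}(P_aA)$. The kernel is nonnegative, and $2|A_aB_aA_{a'}B_{a'}|\le|A_aB_{a'}|^2+|A_{a'}B_a|^2$. Therefore

$$
\|f_{A,B}\|_x^2\le\sum_ex^{|e|}f_A(e)f_B(e)\le\|f_A\|_x\|f_B\|_x.\tag{S5}
$$

Cauchy–Schwarz applied to the singular value decomposition gives $f_C(e)^2\le f_{|C|}(e)f_{|C^\dagger|}(e)$. It thus suffices to treat $C\ge0$.

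We use induction on $n$, the case $n=0$ being trivial. Write $C=\begin{pmatrix}A&B\\B^\dagger&D\end{pmatrix}$, and let $a,b,c$ be the $r$-norms of $A,B,D$. On the last $n-1$ qubits, put

$$
h_1=f_A+f_D,\quad h_2=2f_B,\quad h_3=2f_{A,D},\quad h_4=f_{B,B^\dagger}+f_{B^\dagger,B}.
$$

When the first Pauli is $I,Z,X,Y$, the function $f_C$ equals $h_1+h_2$, $h_1-h_2$, $h_3+h_4$, $h_3-h_4$, respectively. Hence

$$
\|f_C\|_x^2=(1-x)\|h_1+h_2\|_x^2+2x\sum_{i=1}^4\|h_i\|_x^2.
$$

Let $\tau=a^2+c^2+2b^2$. By induction and Eq. (S5), this is at most

$$
(1+x)^{n-1}\Big\{(1-x)\tau^2+2x\big[(a^2+c^2)^2+4a^2c^2+8b^4\big]\Big\}.
$$

The square bracket equals $\tau^2+4(ac-b^2)^2-4b^2(a-c)^2$. Let $m_1,m_2\ge0$ be the eigenvalues of $\begin{pmatrix}a&b\\b&c\end{pmatrix}$. We obtain

$$
\|f_C\|_x^2\le(1+x)^n\big[(m_1^2+m_2^2)^2+4(2^\gamma-1)m_1^2m_2^2\big].
$$

King's inequality [11, Theorem 1(a)] states that $m_1^r+m_2^r\le\|C\|_r^r$ for $C\ge0$ and $1\le r\le2$. After scaling to $m_{1,2}=1\pm\sqrt t$, it remains to show on $[0,1]$ that

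$$
G(t):=M(t)^{2+\gamma}-4(1+t)^2-4(2^\gamma-1)(1-t)^2\ge0,
$$

where $M(t)=(1+\sqrt t)^r+(1-\sqrt t)^r=2\sum_j\binom r{2j}t^j$.

All coefficients of $M$ are nonnegative and $2+\gamma\ge2$, so $G'''\ge0$ on $(0,1)$. Direct evaluation gives $G(0)=G(1)=G'(1)=0$. By Rolle's theorem, the convex function $G'$ also vanishes at some $t_0\in(0,1)$. It is then nonnegative on $[0,t_0]$ and nonpositive on $[t_0,1]$, so $G\ge0$. ∎

### C. Hypothesis testing

Consider an experiment with one channel use, and let $\Pr(o|a)$ be its outcome distribution when the error is $P_a$. We write sums over outcomes; continuous outcomes are treated by integration. Define

$$
v_e(o)=4^{-n}\sum_a(-1)^{\langle a,e\rangle}\Pr(o|a),\qquad I(e)=\sum_o\frac{v_e(o)^2}{v_0(o)}.
$$

Outcomes with $v_0(o)=0$ are omitted. We have $I(e)\le I(0)=1$. Since $(\sum v)^2/\sum u\le\sum v^2/u$, refining the outcome can only increase $I(e)$.

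*Lemma S2:* Suppose every round of a non-concatenated scheme satisfies $\sum_ex^{|e|}I(e)\le Z$. If the scheme accomplishes the task, then

$$
N\ge\frac{\ell_\delta}{18\varepsilon^2}\,\frac{B_w(x)}Z,\qquad\ell_\delta=(1-2\delta)\ln\frac{1-\delta}\delta=\Omega(\log\delta^{-1}).
$$

*Proof.* We use the test channels and the weighting of Ref. [5]. Let $\theta=3\varepsilon\le1/2$. Let $\Lambda_{\rm dep}$ have uniform error rates. For $e\ne0$, let $\Lambda_e$ have error rates $4^{-n}(1+\theta(-1)^{\langle a,e\rangle})$, so that $\lambda(e)=\theta$.

One round has outcome distribution $v_0$ under $\Lambda_{\rm dep}$ and $v_0+\theta v_e$ under $\Lambda_e$. Their relative entropy is at most

$$
\sum_o\frac{\theta^2v_e^2}{v_0+\theta v_e}\le2\theta^2I(e).
$$

Let $J(e)$ be the expected sum of $I(e)$ over all rounds under $\Lambda_{\rm dep}$. By the chain rule, the relative entropy between the two transcripts is at most $2\theta^2J(e)$.

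For $1\le|e|\le w$, comparing the estimate of $\lambda(e)$ with $\theta/2$ distinguishes the channels with both errors at most $\delta$. Data processing gives $2\theta^2J(e)\ge\ell_\delta$. This also holds for $e=0$, since $J(0)\ge J(e)$. Hence

$$
NZ\ge\sum_ex^{|e|}J(e)\ge\frac{\ell_\delta}{2\theta^2}B_w(x).\qquad∎
$$

## S2. Proof of Theorem 1

### A. Lower bound

*Lemma S3:* For a pure probe with system marginal $\rho$ and any measurement,

$$
\sum_ex^{|e|}I(e)\le(1+x)^n\,2^{\gamma S_\beta(\rho)},\qquad\beta=\frac1{1+\gamma}.
$$

*Proof.* Refine the measurement into rank-one elements $|M_j\rangle\langle M_j|$. Regard the probe and each $|M_j\rangle$ as matrices $\Phi$ and $M_j$, with rows indexed by the system and columns by the ancilla. Then $\rho=\Phi\Phi^\dagger$, and completeness gives $\sum_jM_j^\dagger M_j=d\,I$. The matrices $C_j=\Phi M_j^\dagger$ therefore satisfy

$$
\sum_jC_jC_j^\dagger=d\rho.\tag{S6}
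$$

Since $\Pr(j|a)=|\operatorname{Tr}(P_aC_j)|^2$, Eq. (S2) gives $v_e(j)=f_{C_j}(e)/d$. By Lemma S1,

$$
\sum_ex^{|e|}I(e)\le\frac{(1+x)^n}d\sum_j\frac{\|C_j\|_r^4}{\|C_j\|_2^2}.\tag{S7}
$$

The number $1/r$ is the average of $1/2$ and $1/(2\beta)$. Log-convexity of Schatten norms gives $\|C_j\|_r^4\le\|C_j\|_2^2\|C_j\|_{2\beta}^2$.

The range of $C_j$ lies in the support of $\rho$, so we may write $C_j=\rho^{(1-\beta)/2}\rho^{-(1-\beta)/2}C_j$. We have $1/(2\beta)=\gamma/2+1/2$ and $(1-\beta)/\gamma=\beta$. Hölder's inequality yields

$$
\|C_j\|_{2\beta}^2\le\|\rho^{(1-\beta)/2}\|_{2/\gamma}^2\,\|\rho^{-(1-\beta)/2}C_j\|_2^2=(\operatorname{Tr}\rho^\beta)^\gamma\operatorname{Tr}\big(\rho^{\beta-1}C_jC_j^\dagger\big).
$$

By Eq. (S6), the sum in Eq. (S7) is at most $d(\operatorname{Tr}\rho^\beta)^{1+\gamma}=d\,2^{\gamma S_\beta(\rho)}$. ∎

For $x\le x_\alpha$ we have $\beta\ge\alpha$, and hence $S_\beta\le S_\alpha$. For a mixed $(\alpha,k)$-probe, we include the pure component in the outcome. Thus every single-use experiment with an $(\alpha,k)$-probe satisfies

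$$
\sum_ex^{|e|}I(e)\le Z_k(x)\qquad(0<x\le x_\alpha).\tag{S8}
$$

Lemma S2 now proves the lower bound.

### B. Emulating Bell pairs

We use randomized stabilizer coverings [2, 3, 5]. Say that a round *covers* $b$ if it reveals the sign $(-1)^{\langle a,b\rangle}$ of the error $a$. In all schemes of this section, coverage is independent of the error, so the revealed signs are independent with mean $\lambda(b)$.

Suppose each round covers $b$ with probability at least $\pi$. Then at least $N\pi/2$ rounds cover it, except with probability $e^{-N\pi/8}$. By Hoeffding's inequality, averaging the signs accomplishes the task with

$$
N=\big\lceil8\pi^{-1}\varepsilon^{-2}\ln(3/\delta)\big\rceil.\tag{S9}
$$

First suppose that $K$ Bell pairs are available. Place them on a uniformly random set of $K$ system qubits and measure them in the Bell basis. Prepare and measure each remaining qubit in its own random Pauli basis.

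If $j$ sites of $b$ lie outside the Bell pairs, then $b$ is covered with probability $3^{-j}$. The average of $3^{-j}$ decreases with $|b|$. For $|b|\le w$ it is therefore at least

$$
\pi_K=\sum_j\frac{\binom{n-K}j\binom K{w-j}}{\binom nw}3^{-j}=\frac{[z^w]Z_K(z)}{3^w\binom nw},\tag{S10}
$$

where $[z^w]$ extracts a coefficient.

*Lemma S4:* Let $k\le K\le n$, with $k\ge1$ if $\alpha>1/2$. There is a scheme with $(\alpha,k)$-probes that covers each $b$ with $|b|\le w$ with probability at least $c_\alpha2^{-\gamma_\alpha(K-k)}\pi_K$. Here $c_\alpha=1/2$ for $\alpha\le1/2$, and $c_\alpha=(1-2^{\alpha-1})^{1/\alpha}$ otherwise.

*Proof.* Let $\alpha\le1/2$. Keep $k$ of the Bell pairs, and treat the other $m=K-k$ system qubits as one block. The nonidentity Paulis on this block split into $2^m+1$ maximal commuting sets [12]. Prepare and measure the block in the eigenbasis of a uniformly random one. Each Pauli on the block is covered with probability at least $1/(2^m+1)\ge2^{-m-1}$. Only $k$ ancilla qubits are used.

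Now let $\alpha>1/2$. Let $|\Psi_K\rangle$ be the probe with $K$ Bell pairs. Its system marginal is $\Pi/2^K$ for a projector $\Pi$. Choose a unit vector $|\varphi\rangle$ in the range of $\Pi$, add a flag qubit to the ancilla, and prepare

$$
\sqrt q\,|1\rangle|\Psi_K\rangle+\sqrt{1-q}\,|0\rangle|0^K\rangle|\varphi\rangle,\qquad q=c_\alpha2^{-\gamma_\alpha(K-k)}.
$$

This is a flagged version of the superposition in Ref. [5]. Its system marginal is $\rho=q\Pi/2^K+(1-q)|\varphi\rangle\langle\varphi|$. By subadditivity of $t^\alpha$ and $k\ge1$,

$$
\operatorname{Tr}\rho^\alpha\le q^\alpha2^{(1-\alpha)K}+1=(1-2^{\alpha-1})2^{(1-\alpha)k}+1\le2^{(1-\alpha)k}.
$$

So this is an $(\alpha,k)$-probe. After the channel use, measure the flag. With probability $q$, the round becomes one with $K$ Bell pairs. ∎

### C. Upper bound

*Lemma S5:* Suppose $\mu_{K^*}(x)=w$ for a real $K^*\in[0,n]$. Then some $K\in\{\lfloor K^*\rfloor,\lceil K^*\rceil\}$ satisfies

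$$
\pi_K\ge\frac{Z_K(x)}{7\sqrt w\,\binom nw(3x)^w}.
$$

*Proof.* Let $W_K$ be the sum of $K$ Bernoulli variables of mean $3x/(1+3x)$ and $n-K$ of mean $x/(1+x)$, all independent. Then

$$
\Pr(W_K=w)=\frac{x^w[z^w]Z_K(z)}{Z_K(x)}.
$$

Mix the laws for $\lfloor K^*\rfloor$ and $\lceil K^*\rceil$ so that $K$ has mean $K^*$. These laws differ in at most one summand, so the mixture is again a sum of independent Bernoulli variables. Its mean is $w$. Equation (S3) holds for the mixture, and hence for one of its two components. Equation (S10) completes the proof. ∎

We now choose $K$ in each regime.

1. If $w\le\mu_k(x_\alpha)$, choose $x\le x_\alpha$ with $\mu_k(x)=w$. Apply Lemma S5 with $K=K^*=k$.
2. If $\mu_k(x_\alpha)<w<\mu_n(x_\alpha)$, take $x=x_\alpha$. Choose $K^*\in(k,n)$ with $\mu_{K^*}(x)=w$, and take $K\ge k$ from Lemma S5. Here $Z_K(x)=2^{\gamma_\alpha(K-k)}Z_k(x)$.
3. If $w\ge\mu_n(x_\alpha)$, take $K=n$, so that $\pi_K=1$.

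In the first two regimes, Lemma S4 gives a coverage probability $\pi$ with

$$
\pi^{-1}\le\frac{7\sqrt w}{c_\alpha}\,\frac{\binom nw(3x)^w}{Z_k(x)}\le\frac{7\sqrt w}{c_\alpha}\,\Xi_\alpha.
$$

In the third, $\pi^{-1}\le2^{\gamma_\alpha(n-k)}/c_\alpha\le2\Xi_\alpha/c_\alpha$, by Eq. (S4) at $x=x_\alpha$. Equation (S9) proves the upper bound. The same inequalities justify the table in the main text. ∎

## S3. Proof of Theorem 2

Fix $0<x\le x_\alpha$, and keep the notation of Lemma S2.

### A. Arbitrary depth

We use the hybrid argument [13], applied to a related model in Ref. [6]. Let $\sigma_t$ be the joint state before use $t$ when the channel is $\Lambda_{\rm dep}$, with the classical record included in the memory. It is a mixture, independent of $e$, of pure states with $S_\alpha\le k$.

Changing use $t$ to $\Lambda_e$ adds $\theta\operatorname{Tr}_{\rm sys}(P_e\sigma_t)\otimes P_e/d$ to the state. Later operations cannot increase the trace norm of this term. Telescoping over $t$, with depolarizing channels before $t$ and $\Lambda_e$ after $t$, gives

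$$
2(1-2\delta)\le\theta\sum_{t=1}^N\|\operatorname{Tr}_{\rm sys}(P_e\sigma_t)\|_1\qquad(1\le|e|\le w).
$$

The right side is largest at $e=0$, so the inequality holds there too.

For a pure component with system marginal $\rho$, the corresponding trace norm is

$$
\|\sqrt\rho P_e\sqrt\rho\|_1\le\|\rho^{1/4}\|_4^2\,\|\rho^{1/4}P_e\rho^{1/4}\|_2=f_{\sqrt\rho}(e)^{1/2}.
$$

Let $\mathbb E$ average over a uniform $t$ and the pure components of $\sigma_t$. By the triangle and Jensen inequalities,

$$
\left(\frac{2(1-2\delta)}{N\theta}\right)^4\le\mathbb E\,f_{\sqrt\rho}(e)^2\qquad(|e|\le w).
$$

Since $r/2\ge1/(1+\gamma)\ge\alpha$, we have $\|\sqrt\rho\|_r^4=2^{\gamma S_{r/2}(\rho)}\le2^{\gamma k}$. Multiply by $x^{|e|}$, sum over $e$, and apply Lemma S1. This gives

$$
N\ge\frac{2(1-2\delta)}{3\varepsilon}\left(\frac{B_w(x)}{Z_k(x)}\right)^{1/4}.
$$

Taking the supremum over $x$ proves the first bound.

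### B. Depth $L$

Fix the earlier record and a round with $m\le L$ uses. Let $Q_0$ and $Q_e$ be its outcome distributions under $\Lambda_{\rm dep}$ and $\Lambda_e$.

For $t\le m$, fix errors $a_1,\dots,a_{t-1}$ in the first $t-1$ uses, and put $\Lambda_{\rm dep}$ in all uses after $t$. This is a single-use experiment with an $(\alpha,k)$-probe, and it does not depend on $e$. Its quantities $v_e^{(t)}$ and $I_t(e)$ therefore obey Eq. (S8).

Let $\mathbb E$ average over uniform errors. Then $Q_0=\mathbb E\,v_0^{(t)}$ for every $t$, and telescoping gives

$$
Q_e-Q_0=\theta\sum_{t=1}^m\mathbb E\Big[v_e^{(t)}\prod_{s<t}\big(1+\theta(-1)^{\langle a_s,e\rangle}\big)\Big].
$$

Also $Q_e\ge(1-\theta)^LQ_0$. Applying Cauchy–Schwarz to the sum over $t$ and to $\mathbb E$, we find

$$
D(Q_0\|Q_e)\le\sum_o\frac{(Q_e-Q_0)^2}{Q_e}\le\theta^2L\,\frac{(1+\theta)^{2L}}{(1-\theta)^L}\sum_t\mathbb E\,I_t(e).
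$$

The fraction is at most $e^{4\theta L}=e^{12\varepsilon L}$. The rest of the proof of Lemma S2 applies with $2\theta^2$ replaced by $\theta^2Le^{12\varepsilon L}$, and with $J(e)$ summing over all $N$ uses. This proves the second bound.

### C. The criterion for polynomial cost

Let $x$ be the largest number in $(0,x_\alpha]$ with $\mu_n(x)\le w$. By Eq. (S4), $\Xi_\alpha\ge\frac12 2^{\gamma(n-k)}$. Either $x=x_\alpha$, or $\mu_n(x)=w$ and then $2^\gamma=(1-2w/3n)^{-1}$. Hence

$$
\Xi_\alpha\ge\tfrac12\min\big\{2^{\gamma_\alpha(n-k)},\ e^{2w(n-k)/3n}\big\}.
$$

Since $w\le n$, the bound of Sec. S3 A shows that polynomial $N$ forces Eq. (2).

Conversely, Jensen's inequality in Eq. (S10) gives $\pi_k\ge3^{-w(n-k)/n}$. Under Eq. (2), the non-concatenated scheme with $k$ Bell pairs is therefore polynomial. ∎

## S4. Proof of Theorem 3

### A. Posterior distribution of the error

Let $|\Psi_a\rangle=(I\otimes P_a)|\Psi_0\rangle$ be the Bell basis. It satisfies

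$$
\sum_a(-1)^{\langle a,e\rangle}|\Psi_a\rangle\langle\Psi_a|=P_e^{\mathsf T}\otimes P_e.
$$

Refine the measurement into rank-one elements and write $|M_j\rangle=\sqrt d\,(F_j^\dagger\otimes I)|\Psi_0\rangle$. Completeness gives $\sum_jF_j^\dagger F_j=d\,I$. Thus

$$
\sigma_j=\frac1d(F_j\otimes I)\,\sigma\,(F_j^\dagger\otimes I)
$$

are the branches of an instrument on the ancilla of the probe $\sigma$. This instrument commutes with $\Gamma$, so

$$
\sum_j\|\sigma_j^\Gamma\|_1\le\|\sigma^\Gamma\|_1\le2^k.
$$

We have $\Pr(j|a)=d^2\langle\Psi_a|\sigma_j|\Psi_a\rangle$. Put $u_j=\operatorname{Tr}\sigma_j$ and $p_j(a)=\langle\Psi_a|\sigma_j|\Psi_a\rangle/u_j$. Then

$$
I(e)=\sum_ju_j\,\hat p_j(e)^2,\qquad\hat p_j(e)=\sum_a(-1)^{\langle a,e\rangle}p_j(a).\tag{S11}
$$

The partial transpose of a Bell projector has operator norm $1/d$. With $\Delta=n-k$, it follows that

$$
\sum_ju_j\max_ap_j(a)\le2^{-\Delta}.\tag{S12}
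$$

### B. Lower bound in part (a)

Put $g=\log_2(2n/\Delta)\ge1$ and $R=\Delta/(20g)$. Choose $x$ with $\mu_n(x)=w$, so that $y=1-4w/3n\le e^{-w/n}$. Equations (S1) and (S11) give

$$
\sum_ex^{|e|}I(e)=(1+3x)^n\sum_ju_j\sum_{a,a'}p_j(a)p_j(a')\,y^{|a+a'|}.
$$

The number of strings of weight at most $R$ is at most $(3en/R)^R$, where $e$ here denotes Euler's number. This is at most $2^{\Delta/2}$, because

$$
\log_2(3en/R)=g+\log_2(30eg)\le10g.
$$

By Eq. (S12), the pairs with $|a+a'|\le R$ contribute at most $2^{-\Delta/2}\le e^{-T/20}$ to the sum over $j,a,a'$. The other pairs contribute at most $y^R\le e^{-T/20}$. Lemma S2 with $Z=2(1+3x)^ne^{-T/20}$, together with Eq. (S4), proves the lower bound.

### C. Upper bound in part (a)

If $g<10$, use $k$ Bell pairs. Their logarithmic negativity is $k$, and $\pi_k^{-1}\le3^{w\Delta/n}\le e^{11T}$.

Suppose $g\ge10$, and set $\nu=28\max\{1,\Delta/g\}/n$. Then $\nu\le2^{6-g}\le1/16$ and $\log_2(1/\nu)\ge0.4g$.

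Draw a Pauli string whose sites are independently $X$, $Y$ or $Z$ with probability $\nu/3$ each. By the Chernoff bound, its weight is below $\nu n/2$ with probability at most $e^{-\nu n/8}<1/2$. Let $q$ be its distribution conditioned on weight at least $\nu n/2$, and use the probe

$$
\sigma=\sum_aq(a)|\Psi_a\rangle\langle\Psi_a|.
$$

We have $\max_aq(a)\le2\nu^{\nu n/2}$ and $\|\sigma^\Gamma\|_1\le d\|\sigma\|_2\le d\sqrt{\max_aq(a)}$. Hence

$$
\log_2\|\sigma^\Gamma\|_1\le n+\frac12-\frac{\nu n}4\log_2\frac1\nu\le n+\frac12-2.8\Delta\le k.
$$

For $|b|\le w\le n/20$, using $\nu n\ge28$,

$$
\hat q(b)\ge\Big(1-\frac{4\nu}3\Big)^{|b|}-e^{-\nu n/8}\ge e^{-2\nu w}\big(1-e^{-\nu n/40}\big)\ge\frac12e^{-2\nu w}.
$$

A Bell measurement returns the sum $o$ of the probe error and the channel error. Therefore $(-1)^{\langle o,b\rangle}/\hat q(b)$ is an unbiased estimator of $\lambda(b)$, bounded by $2e^{2\nu w}$. Hoeffding's inequality gives $N=O(e^{4\nu w}\varepsilon^{-2}\log\delta^{-1})$. Finally, $4\nu w\le6+112T$.

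### D. Part (b)

If $\sigma^\Gamma\ge0$, then each $\sigma_j^\Gamma\ge0$. Hence $q_j(a)=\langle\Psi_a|\sigma_j^\Gamma|\Psi_a\rangle/u_j$ is a probability distribution. Since $Y^{\mathsf T}=-Y$, we have $\hat q_j(e)=(-1)^{n_Y(e)}\hat p_j(e)$, where $n_Y(e)$ counts the $Y$ sites of $P_e$. Therefore

$$
\sum_ex^{|e|}\hat p_j(e)^2=\sum_{a,a'}p_j(a)q_j(a')\prod_{i=1}^n\big[1+x(\chi_{i,X}-\chi_{i,Y}+\chi_{i,Z})\big].
$$

Here $\chi_{i,P}=\pm1$ is the commutation sign of $P$ with site $i$ of $a+a'$. The three signs at a site have product one, so each factor is $1+x$ or $1-3x$. Both have absolute value at most $1+x$ for $x\le1$.

By Eq. (S11), $\sum_ex^{|e|}I(e)\le(1+x)^n=Z_0(x)$ for all $0<x\le1$. Lemma S2 completes the proof. ∎
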